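# Consistency of Geometry Preserving Optimal Transport via a One-Sided Gluing Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung [2025] proposed a convex relaxation of fused Gromov–Wasserstein transport and stated a finite-sample error bound for its Frank–Wolfe solver. We give a short, complete proof of this bound. The structural penalty is the second moment of a conditional expectation, so its increase under gluing is controlled by the inequality $a^2-b^2\le 2a(a-b)$. Gluing once in each direction then compares the empirical and population optima. The proof needs no semi-discrete transport theory, no population minimizer, and no regularity of conditional distributions. It covers every kernel allowed in the original statement, Lipschitz or not. It also replaces $W_2$ by $W_1$ and removes the sample sizes from the optimization error.

## 1 Introduction

Optimal transport matches two distributions through a coupling of least cost [Villani, 2008]. When the data carry both features and a metric, a good coupling should pair similar features while distorting distances as little as possible.

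The Gromov–Wasserstein (GW) distance [Mémoli, 2011] and its fused version [Vayer et al., 2020] express this goal as a non-convex problem. Chung [2025] obtains a convex problem by using the structural penalty

$$\mathcal R(\pi)=\|D^\kappa_{\mathbb P_X}T_\pi-T_\pi D^\kappa_{\mathbb P_Y}\|_{\mathrm{HS}}^2 .$$

The main guarantee of that paper, its Theorem 2, bounds the difference between the computed empirical value and the population optimum. The argument given there uses Laguerre cells, Kantorovich duality, and pointwise estimates of conditional expectations. It invokes a Lipschitz constant for $\kappa$ that the statement does not assume, and it ends with two error terms still unbounded.

The closest later result is Theorem 5.6 of Chung et al. [2026]. It bounds the population risk of the lifted empirical plan when the kernel is the distance itself. Its hypotheses exclude atoms and ties, and they require an optimal coupling whose conditional distributions are Lipschitz in $W_1$.

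**This paper.** To compare two infima, it is enough to turn each feasible point of either problem into an almost equally good point of the other. We therefore bound only the *increase* of the penalty when a coupling $\pi$ is glued to new marginals. For independent draws $(X,Y),(X',Y')$ from $\pi$, put

$$\Delta=K(X,X')-K(Y,Y'),\qquad G=\mathbb E[\Delta\mid X,Y'].$$

Then $\mathcal R(\pi)=\mathbb E[G^2]$. With tildes marking the glued coupling, the central estimate is

$$\mathcal R(\tilde\pi)-\mathcal R(\pi)\le 2\,\mathbb E[\tilde G(\tilde G-G)]=2\,\mathbb E[\tilde G(\tilde\Delta-\Delta)]\le 2\,\mathbb E|\tilde\Delta-\Delta| .$$

No conditional expectation remains on the right, so the question of its regularity never arises.

**Origins of the ideas.** Gluing is classical [Villani, 2008], and both papers above use it to lift empirical plans. The formula $\mathcal R(\pi)=\mathbb E[G^2]$ is a probabilistic reading of Lemma 1 of Chung [2025]. It is equivalent to the dispersion identity of Chung et al. [2026, Theorem 3.7]. The principle that added noise cannot improve prediction goes back to Blackwell [1953], and our Frank–Wolfe analysis is the curvature argument of Jaggi [2013].

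The nearest relatives of the central estimate are the triangle inequalities of Böker [2021, Lemma 16] and Chung et al. [2026, Theorem 3.5]. When the kernel is the distance, the latter could be combined with the dispersion identity to compare optimal values. That route passes through two theorems and measures kernel distortion in $L^2$. The line above replaces both and measures distortion in $L^1$, which lets us treat arbitrary monotone kernels. Our comparisons with Chung et al. [2026] refer to its main text; we have not checked its appendix. No result of these earlier papers is assumed below.

**Contributions.**

1. **One-sided gluing inequality.** We bound the increase of the penalty for every coupling and every change of marginals (Proposition 1).
2. **Short proof at full strength.** We deduce Theorem 2 of Chung [2025] under its stated hypotheses, with an explicit constant (Theorem 2). Its convexity theorem is reproved along the way (Theorem 1).
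3. **Sharper guarantees.** The optimization error falls from $8\alpha n_{\max}^2/(n_{\min}(T+1))$ to $8\alpha/(T+1)$. The lifted plan satisfies a risk bound with no assumption on optimal couplings (Corollary 1).

**Organization.** Section 2 treats the penalty and the gluing inequality. Section 3 states the algorithm and its error bound. Appendix A contains the proofs.

## 2 Methodology

**Notations.** Throughout, $(S,d_S)$ is a compact metric space, $M\subset\mathbb R^k$ is compact, and $f:S\to M$ is continuous. As in Chung [2025], both $S$ and $M$ have diameter one. We write $\Pi(\mu,\nu)$ for the couplings of Borel probability measures $\mu,\nu$ on $S$, and

$$W_p(\mu,\nu)=\min_{Q\in\Pi(\mu,\nu)}\Big(\int d_S^p\,dQ\Big)^{1/p}.$$

The minimum is attained by compactness, and $W_1\le W_2$. A coupling $\pi\in\Pi(\mu,\nu)$ defines $T_\pi:L^2(\nu)\to L^2(\mu)$ by $(T_\pi v)(x)=\mathbb E_\pi[v(Y)\mid X=x]$. Primes always denote an independent copy of the whole tuple under discussion.

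**Convex objective.** We recall the construction of Chung [2025], allowing the marginals to vary.

**Definition 1** (Kernel and objective)**.** *Let $\kappa:\mathbb R_+\to[0,1]$ be continuous and monotone. Put $K(x,x')=\kappa(d_S(x,x'))$ and*

$$(D^\kappa_\mu u)(x)=\int K(x,x')u(x')\,\mu(dx').$$

*For $0\le\alpha\le1$ and any probability measure $\pi$ on $S\times S$, with marginals $\mu$ and $\nu$, set*

$$\mathcal R(\pi)=\|D^\kappa_\mu T_\pi-T_\pi D^\kappa_\nu\|_{\mathrm{HS}}^2,\qquad
\mathcal L(\pi)=(1-\alpha)\,\mathbb E_\pi\|f(X)-f(Y)\|_2^2+\frac\alpha2\,\mathcal R(\pi).$$

The population and empirical problems thus minimize the same functional over different sets of couplings.

**Lemma 1.** *Let $(X,Y)\sim\pi$, and put $\Delta=K(X,X')-K(Y,Y')$ and $\Gamma_\pi(x,y)=\mathbb E[\Delta\mid X=x,\,Y'=y]$. Then $|\Gamma_\pi|\le1$ and*

$$\mathcal R(\pi)=\mathbb E\big[\Gamma_\pi(X,Y')^2\big].$$

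*Proof.* See Appendix A.1. □

The GW cost for the kernel $K$ is $\mathbb E[\Delta^2]$. By Lemma 1, the relaxation keeps only the part of $\Delta$ that can be predicted from $(X,Y')$.

**Theorem 1.** *For all $\mu$ and $\nu$, the functional $\mathcal L$ is convex on $\Pi(\mu,\nu)$.*

*Proof.* See Appendix A.2. □

**Proposed argument.** We move a coupling to new marginals by perturbing its two coordinates separately.

**Definition 2** (Gluing and distortion)**.** *Given $\pi\in\Pi(\mu,\nu)$, $Q_X\in\Pi(\mu,\tilde\mu)$ and $Q_Y\in\Pi(\nu,\tilde\nu)$, let*

$$(X,Y,U,V)\sim\pi(dx,dy)\,Q_X(du\mid x)\,Q_Y(dv\mid y).\tag{1}$$

*The law $\tilde\pi\in\Pi(\tilde\mu,\tilde\nu)$ of $(U,V)$ is the gluing of $\pi$ along $Q_X$ and $Q_Y$. The distortion of a coupling $Q$ is*

$$\delta(Q)=\mathbb E\,|K(X,X')-K(U,U')|,\qquad (X,U)\sim Q .$$

The distortion is the $L^1$ version of the GW cost. It does not change when the two coordinates of $Q$ are exchanged.

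**Proposition 1** (One-sided gluing inequality)**.** *In the setting of Definition 2,*

$$\mathcal R(\tilde\pi)\le\mathcal R(\pi)+2\delta(Q_X)+2\delta(Q_Y).$$

*Proof.* See Appendix A.3. □

Proposition 1 places no condition on the four marginals. It therefore serves both to discretize a population plan and to lift an empirical one.

**Motivation.** The following example, which is not used later, shows why we ask for only one side. Take the circle $S=\mathbb R/2\mathbb Z$ with $K=d_S$, and let $n$ be even. The mean distance from any point to $n$ equally spaced points is $1/2$, because these points form antipodal pairs.

Let $X$ be uniform and $Y=nX$. Then $\Gamma_\pi(X,Y')=\frac12-d_S(Y,Y')$, so $\mathcal R(\pi)=1/12$. Now obtain $U,V$ by rounding $X,Y$ down to the grid $\frac2n\mathbb Z$. Both distortions are at most $4/n$. However, $U$ and $V$ are independent and uniform on the grid, so $\mathcal R(\tilde\pi)=0$.

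An arbitrarily fine discretization can thus lower the penalty by a constant. Ruling this out requires some regularity of $\pi$, but a decrease does no harm when we compare infima.

## 3 Algorithm

Let $\hat{\mathbb P}_X$ and $\hat{\mathbb P}_Y$ be the uniform measures on distinct points $X_1,\dots,X_{n_X}$ and on distinct points $Y_1,\dots,Y_{n_Y}$. These points are held fixed in all expectations, and we identify couplings of the two measures with $n_X\times n_Y$ matrices. Put

$$(C_f)_{ij}=\|f(X_i)-f(Y_j)\|_2^2,\qquad(\hat D^\kappa_X)_{ii'}=K(X_i,X_{i'}),\qquad(\hat D^\kappa_Y)_{jj'}=K(Y_j,Y_{j'}).$$

For $\pi\in\Pi(\hat{\mathbb P}_X,\hat{\mathbb P}_Y)$, the conditional expectation in Lemma 1 is

$$\Gamma_\pi(X_i,Y_j)=\sum_{i'}n_Y\pi_{i'j}K(X_i,X_{i'})-\sum_{j'}n_X\pi_{ij'}K(Y_{j'},Y_j)
=\big(n_Y\hat D^\kappa_X\pi-n_X\pi\hat D^\kappa_Y\big)_{ij}.\tag{2}$$

Hence $\mathcal L$ agrees on $\Pi(\hat{\mathbb P}_X,\hat{\mathbb P}_Y)$ with the empirical objective of Chung [2025],

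$$\mathcal L_{n_Xn_Y}(\pi)=(1-\alpha)\operatorname{Tr}(C_f^\top\pi)+\frac{\alpha}{2n_Xn_Y}\big\|n_Y\hat D^\kappa_X\pi-n_X\pi\hat D^\kappa_Y\big\|_F^2 .\tag{3}$$

It is minimized by the method of Frank and Wolfe [1956].

> **Algorithm 1** Frank–Wolfe iteration for (3)
>
> **Require:** any $\pi^{(0)}\in\Pi(\hat{\mathbb P}_X,\hat{\mathbb P}_Y)$ and an integer $T\ge1$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Choose $s^{(t)}$ minimizing $\langle\nabla\mathcal L_{n_Xn_Y}(\pi^{(t)}),s\rangle_F$ over $s\in\Pi(\hat{\mathbb P}_X,\hat{\mathbb P}_Y)$.
> 2. Set $\pi^{(t+1)}=(1-\gamma_t)\pi^{(t)}+\gamma_ts^{(t)}$, where $\gamma_t=2/(t+2)$.
>
> **Return:** $\hat\pi=\pi^{(T)}$.

These are the step sizes fixed in the analysis of Chung [2025, Lemma 3]. Some schedule must be specified, since arbitrarily short steps would leave the iterate near its starting point.

**Consistency.** The hypotheses are those of the original theorem. As usual, a manifold is smooth and has no boundary.

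**Assumption 1.**

*(A1) $S$ is a compact Riemannian manifold of dimension $d$, with geodesic distance $d_S$ and volume measure $\eta$.*

*(A2) $\mathbb P_X$ and $\mathbb P_Y$ have $\eta$-densities with values in $[p_{\min},p_{\max}]\subset(0,\infty)$.*

*(A3) Neither sample contains a repeated point.*

*(A4) The map $f$ has Lipschitz constant at most $L_f$.*

**Theorem 2.** *Under Assumption 1, the output of Algorithm 1 satisfies*

$$\Big|\mathcal L_{n_Xn_Y}(\hat\pi)-\inf_{\pi\in\Pi(\mathbb P_X,\mathbb P_Y)}\mathcal L(\pi)\Big|
\le\underbrace{\frac{8\alpha}{T+1}}_{\text{Optimization error}}
+\underbrace{C\Big(W_1(\mathbb P_X,\hat{\mathbb P}_X)+W_1(\mathbb P_Y,\hat{\mathbb P}_Y)\Big)}_{\text{Statistical error }=:\ \varepsilon},\tag{4}$$

*where $C=2(1-\alpha)L_f+8\alpha A_Sp_{\max}$ and $A_S$ depends only on the manifold.*

*If $\kappa$ is $L_\kappa$-Lipschitz, then (A1) and (A2) may be dropped, and (4) holds with $C=2(1-\alpha)L_f+2\alpha L_\kappa$.*

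*Proof.* See Appendix A.4. □

Let $n_{\max}$ and $n_{\min}$ be the larger and smaller sample sizes. Since $n_{\max}^2/n_{\min}\ge1$ and $W_1\le W_2$, the right side of (4) is at most

$$\frac{8\alpha\,n_{\max}^2}{n_{\min}(T+1)}+C\Big(W_2(\mathbb P_X,\hat{\mathbb P}_X)+W_2(\mathbb P_Y,\hat{\mathbb P}_Y)\Big).$$

This is the bound in Theorem 2 of Chung [2025]. The constant $C$ does not depend on the samples, on their sizes, on $T$, or on $p_{\min}$.

**Corollary 1.** *In either case of Theorem 2, let $\bar\pi\in\Pi(\mathbb P_X,\mathbb P_Y)$ be the gluing of $\hat\pi$ along $W_1$-optimal couplings of the marginals. Then*

$$0\le\mathcal L(\bar\pi)-\inf_{\pi\in\Pi(\mathbb P_X,\mathbb P_Y)}\mathcal L(\pi)\le\frac{8\alpha}{T+1}+2\varepsilon .$$

*Proof.* See Appendix A.4. □

The proofs never measure the distance from a source point to a target point. They apply unchanged when source and target are different spaces, each with its own metric and its own feature map into $M$. With $\kappa(t)=\min(t,1)$, Corollary 1 then bounds the risk studied in Theorem 5.6 of Chung et al. [2026]. Its assumptions on atoms, ties, and optimal couplings are not needed, and $8\alpha/(T+1)$ replaces its optimization term $32\alpha n_{\min}/(T+3)$.

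## A Appendix

### A.1 Proof for Lemma 1

*Proof.* Since $0\le K\le1$, we have $|\Delta|\le1$ and hence $|\Gamma_\pi|\le1$. For $u\in L^2(\mu)$ and $v\in L^2(\nu)$, independence of the two copies gives

$$\langle u,D^\kappa_\mu T_\pi v\rangle=\mathbb E[u(X)K(X,X')v(Y')],\qquad
\langle u,T_\pi D^\kappa_\nu v\rangle=\mathbb E[u(X)K(Y,Y')v(Y')].$$

The difference is $\mathbb E[u(X)\Gamma_\pi(X,Y')v(Y')]$, and $(X,Y')\sim\mu\otimes\nu$. Thus $D^\kappa_\mu T_\pi-T_\pi D^\kappa_\nu$ is the integral operator with kernel $\Gamma_\pi$. Its Hilbert–Schmidt norm is therefore $\|\Gamma_\pi\|_{L^2(\mu\otimes\nu)}$. □

### A.2 Proof for Theorem 1

*Proof.* The identity $\langle u,T_\pi v\rangle=\int u(x)v(y)\,\pi(dx,dy)$ shows that $T_\pi$ is affine in $\pi\in\Pi(\mu,\nu)$. So $\mathcal L$ is a linear functional plus a nonnegative multiple of the squared norm of an affine map. □

### A.3 Proof for Proposition 1

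*Proof.* Take two independent copies of (1). Let $\Delta$ be as in Lemma 1, and put

$$\tilde\Delta=K(U,U')-K(V,V'),\qquad G=\mathbb E[\Delta\mid X,Y'],\qquad\tilde G=\mathbb E[\tilde\Delta\mid U,V'].$$

By the definition of $\tilde G$, we have $\mathbb E[\tilde G(\tilde\Delta-\tilde G)]=0$.

Given $(X,Y,X',Y')$, the pair $(U,V')$ has law $Q_X(\cdot\mid X)\otimes Q_Y(\cdot\mid Y')$. Hence $\mathbb E[\tilde G\mid X,Y,X',Y']$ is a function $g(X,Y')$ of $(X,Y')$ alone, and

$$\mathbb E[\tilde G(\Delta-G)]=\mathbb E[g(X,Y')(\Delta-G)]=0 .$$

Now use Lemma 1, the inequality $a^2-b^2\le2a(a-b)$, these two identities, and $|\tilde G|\le1$:

$$\mathcal R(\tilde\pi)-\mathcal R(\pi)=\mathbb E[\tilde G^2-G^2]\le2\,\mathbb E[\tilde G(\tilde G-G)]=2\,\mathbb E[\tilde G(\tilde\Delta-\Delta)]\le2\,\mathbb E|\tilde\Delta-\Delta| .$$

Finally, $\mathbb E|\tilde\Delta-\Delta|\le\delta(Q_X)+\delta(Q_Y)$ by the triangle inequality. □

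### A.4 Proof for Theorem 2 and Corollary 1

We use two elementary estimates, proved in Appendices A.5 and A.6. Write $m$ for the infimum of $\mathcal L$ over $\Pi(\mathbb P_X,\mathbb P_Y)$, and $\hat m$ for its infimum over $\Pi(\hat{\mathbb P}_X,\hat{\mathbb P}_Y)$.

**Lemma 2.** *Let $Q$ be a probability measure on $S\times S$.*

*(i) If $\kappa$ is $L_\kappa$-Lipschitz, then $\delta(Q)\le2L_\kappa\int d_S\,dQ$.*

*(ii) If (A1) holds and one marginal of $Q$ has $\eta$-density at most $p_{\max}$, then $\delta(Q)\le8A_Sp_{\max}\int d_S\,dQ$, where $A_S$ depends only on the manifold.*

**Lemma 3.** *The output of Algorithm 1 satisfies $0\le\mathcal L_{n_Xn_Y}(\hat\pi)-\hat m\le8\alpha/(T+1)$.*

*Proof of Theorem 2.* Consider any gluing (1). By (A4) and $\operatorname{diam}(M)=1$,

$$\|f(U)-f(V)\|_2^2-\|f(X)-f(Y)\|_2^2\le2L_f\big(d_S(X,U)+d_S(Y,V)\big).$$

Let $Q_X$ and $Q_Y$ be $W_1$-optimal couplings from the population marginals to the empirical ones. Take expectations in the last display and apply Proposition 1 and Lemma 2. For every $\pi\in\Pi(\mathbb P_X,\mathbb P_Y)$, this gives

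$$\mathcal L(\tilde\pi)\le\mathcal L(\pi)+\varepsilon .\tag{5}$$

Hence $\hat m\le m+\varepsilon$.

Exchanging the coordinates of $Q_X$ and of $Q_Y$ changes neither their transport costs nor their distortions. So (5) also holds for every $\pi\in\Pi(\hat{\mathbb P}_X,\hat{\mathbb P}_Y)$, glued in the opposite direction, and $m\le\hat m+\varepsilon$. Thus $|\hat m-m|\le\varepsilon$, and Lemma 3 yields (4). □

*Proof of Corollary 1.* Feasibility of $\bar\pi$, then (5), then (4) give

$$m\le\mathcal L(\bar\pi)\le\mathcal L(\hat\pi)+\varepsilon\le m+\frac{8\alpha}{T+1}+2\varepsilon .\qquad\square$$

### A.5 Proof for Lemma 2

*Proof.* Let $(X,U)\sim Q$, and put $r=d_S(X,U)$, $r'=d_S(X',U')$ and $\rho=d_S(X,X')$. The triangle inequality gives $|d_S(U,U')-\rho|\le r+r'$, which proves (i).

For (ii), we may assume by symmetry that $X$ has the bounded density. We first bound the density of $d_S(x,X')$ for fixed $x$. By the Hopf–Rinow theorem [do Carmo, 1992, Chapter 7], every $z\in S$ equals $\exp_x(w)$ for some tangent vector $w$ with $|w|=d_S(x,z)\le1$. Let $J$ bound the absolute Jacobian of $\exp_x$ at $w$ over the compact set $\{(x,w):|w|\le1\}$, and let $\omega_d$ be the volume of the Euclidean unit ball. For $0\le a\le b\le1$,

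$$\eta\{z:a\le d_S(x,z)\le b\}\le J\omega_d(b^d-a^d)\le A_S(b-a),\qquad A_S:=dJ\omega_d .$$

Since $X'$ is independent of $(X,U)$, the conditional law of $\rho$ given $(X,U)$ has Lebesgue density at most $A_Sp_{\max}$.

Replacing $\kappa$ by $1-\kappa$ does not change $\delta(Q)$, so we may take $\kappa$ nondecreasing. Extend it by $\kappa(t)=\kappa(0)$ for $t<0$. For $s\ge0$, put $\psi_s(t)=\kappa(t+2s)-\kappa(t-2s)\ge0$. Since $0\le\kappa\le1$,

$$\int_{\mathbb R}\psi_s(t)\,dt=\lim_{N\to\infty}\Big(\int_{N-2s}^{N+2s}\kappa-\int_{-N-2s}^{-N+2s}\kappa\Big)\le4s .$$

Both $\rho$ and $d_S(U,U')$ lie within $2\max(r,r')$ of $\rho$, so monotonicity gives

$$|K(X,X')-K(U,U')|\le\psi_r(\rho)+\psi_{r'}(\rho).$$

Exchanging the two copies shows that the terms on the right have equal means. Conditioning on $(X,U)$, which fixes $r$, we conclude that

$$\delta(Q)\le2\,\mathbb E[\psi_r(\rho)]\le2A_Sp_{\max}\,\mathbb E\int_{\mathbb R}\psi_r(t)\,dt\le8A_Sp_{\max}\,\mathbb E[r].\qquad\square$$

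### A.6 Proof for Lemma 3

*Proof.* Regard $\Gamma_\pi$ as the matrix in (2). It is linear in $\pi$, and its entries lie in $[-1,1]$ when $\pi$ is feasible. For feasible $\pi,s$ and $\gamma\in[0,1]$, expanding the square in (3) gives

$$\mathcal L_{n_Xn_Y}(\pi+\gamma(s-\pi))=\mathcal L_{n_Xn_Y}(\pi)+\gamma\langle\nabla\mathcal L_{n_Xn_Y}(\pi),s-\pi\rangle_F+\frac{\alpha\gamma^2}{2n_Xn_Y}\|\Gamma_s-\Gamma_\pi\|_F^2 .$$

The last term is at most $2\alpha\gamma^2$.

Put $h_t=\mathcal L_{n_Xn_Y}(\pi^{(t)})-\hat m\ge0$. Convexity and the choice of $s^{(t)}$ give $\langle\nabla\mathcal L_{n_Xn_Y}(\pi^{(t)}),s^{(t)}-\pi^{(t)}\rangle_F\le-h_t$. Therefore

$$h_{t+1}\le(1-\gamma_t)h_t+2\alpha\gamma_t^2 .$$

Substituting $\gamma_t=2/(t+2)$ and multiplying by $(t+1)(t+2)$, we obtain

$$(t+1)(t+2)\,h_{t+1}\le t(t+1)\,h_t+8\alpha .$$

Summing over $t=0,\dots,T-1$ yields $T(T+1)h_T\le8\alpha T$, that is, $h_T\le8\alpha/(T+1)$. □
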